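\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newenvironment{proof}{\par\textbf{Proof}.}{\par\rightline{$\square$}}

\begin{document}

\title{A polynomial memory lower bound for robust Kalman-Bucy filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the minimum mean square estimator of a linear signal whose drift is subject to $k$-ignorance, in any dimension and for ambiguity of any size. The noises are nondegenerate and the observation coefficients are Lipschitz in time. Suppose that, at the time of estimation, some ambiguous coordinate has a nonzero classical Kalman gain. We prove that an algorithm which reads the observation once, and reproduces the estimator within $\varepsilon$ on almost every record in a fixed tube around the mean record, must store at least $\varepsilon^{-\kappa}$ bits. This holds for every $\kappa<1/9$ and all small $\varepsilon$. Without ambiguity, $O(\log(1/\varepsilon))$ bits summarize the past. The same lower bound holds for the dimension of a Lipschitz stochastic differential equation with continuous output, and no locally Lipschitz equation with continuous output gives the estimator exactly. When all coordinates are ambiguous, such an equation generates the robust filter if and only if the observation matrix vanishes identically.

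\textbf{Key words}. Kalman-Bucy filter, drift ambiguity, sublinear operator, minimax estimator, finite-dimensional filter, memory lower bound.

\section{Introduction}

The filter of Kalman and Bucy \cite{KB} is useful because it needs very little memory. For the system
\begin{equation}
\left\{
\begin{array}{rll}
dx_t&=(F_tx_t+f_t)dt+dw_t,& x(0)=x_0,\\
dm_t&=(G_tx_t+g_t)dt+dv_t,& m(0)=0,
\end{array}
\right.\label{system}
\end{equation}
with signal $x_t\in\mathbb{R}^n$ and observation $m_t\in\mathbb{R}^q$, the past affects all later estimates only through the current estimate. This is exceptional in nonlinear filtering. Hazewinkel, Marcus and Sussmann \cite{HMS} and Chaleyat-Maurel and Michel \cite{CM} proved nonexistence theorems for finite-dimensional filters, using the Lie algebra generated by the coefficients of the Zakai equation.

Ji, Kong and Sun \cite{JKS} asked for the counterpart of the Kalman-Bucy filter under the $k$-ignorance model of Chen and Epstein \cite{CE}. The signal receives an unknown adapted drift $\theta$ with $|\theta_{t,i}|\leq\mu_i$, and the estimator $\hat{x}_t$ solves
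\begin{equation}
\min_{\zeta}\sup_{\theta}E_{P^\theta}|x_t-\zeta|^2\label{intro}
\end{equation}
over all functions $\zeta$ of the observation up to time $t$. They showed that $\hat{x}_t$ is a conditional mean under a least favourable measure $P^{\theta^*}$, and gave an equation of Kalman-Bucy form for it. That equation is not closed, since it contains the conditional mean of $\theta^*$. Uncertainty in the observation and convex operators were treated in \cite{JKS2,JKSZ}, and Remark 3.9 of \cite{JKSZ} leaves the calculation of $\theta^*$ open. For a nonlinear model with a bounded sensor and a time-integrated loss, Zhang and Xiong \cite{ZX} expressed $\theta^*$ through the sign of an adjoint process.

Other descriptions of uncertainty lead to other filters. Allan and Cohen \cite{AC} treat uncertain parameters by a control approach. Acciaio, Hou and Kolleck \cite{AHK} obtain an affine estimator for a restricted adapted Wasserstein ball. Kargin, Hajar, Malik and Hassibi \cite{KHMH} obtain, for a Wasserstein ball on an infinite horizon, a filter that is linear but in general not rational.

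In this paper we ask how much of the past must be kept in order to compute the solution of \eqref{intro} at a time $T$, exactly or approximately. We assume that the noises are nondegenerate, that the observation coefficients are Lipschitz in time, and that some coordinate with $\mu_j>0$ has a nonzero Kalman gain at time $T$. Fix an arbitrarily thin tube around the mean observation record, and any $\kappa<1/9$. We prove the following for all small $\varepsilon$.
\begin{itemize}
\item To reproduce $\hat{x}_T$ within $\varepsilon$ almost everywhere on the tube, at least $\varepsilon^{-\kappa}$ bits must be carried across some time $s<T$ (Theorem \ref{bits}). The algorithm is only required to be measurable. For $\mu=0$ the number is at most $n\log_2(1/\varepsilon)+O(1)$.
\item A Lipschitz stochastic differential equation with continuous output needs at least $\varepsilon^{-\kappa}$ real states to reach this accuracy, whatever its Lipschitz constants. No locally Lipschitz equation with continuous output is exact (Theorem \ref{states}).
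\end{itemize}
Thus the equation of \cite{JKS} cannot be closed by adding finitely many equations of this kind. If all $\mu_i$ are positive, the only exception is $G\equiv0$ (Corollary \ref{dichotomy}).

The Lie algebra method is not available here, because $\theta^*$ is an unknown and merely measurable functional of the signal and the observation. We use instead one fact about it: shortly before $T$, it pushes each coordinate of the signal away from its conditional mean, outside a thin layer. A fast change of the observation moves this mean. By holding the mean at many levels for chosen lengths of time, we write many bits into the conditional distribution. By moving it back to one level just before $T$, we read the corresponding bit from $\hat{x}_T$. The smooth part of the response, which is all that the classical filter has, is removed by a test function with vanishing moments. To pass from bits to real states we use the Borsuk-Ulam theorem, as DeVore, Howard and Micchelli \cite{DHM} did for nonlinear widths.

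Our bounds concern the uniform error. The records that we construct are bounded but unlikely, and we claim no rate for mean square approximation. We also do not claim that the exponent $1/9$ is sharp.

Section 2 formulates the problem and defines the two notions of memory. Section 3 contains the results and their proofs. Section 4 collects auxiliary theorems.

\section{Problem formulation}

Fix $T>0$. On a complete probability space $(\Omega,\mathcal{F},P)$, let $w$ and $v$ be independent Brownian motions with $d\langle w\rangle_t=Q_tdt$ and $d\langle v\rangle_t=R_tdt$. Let $(\mathcal{F}_t)$ be their augmented filtration, let $(x,m)$ solve \eqref{system} with $x_0$ deterministic, and let $(\mathcal{Z}_t)$ be the augmented filtration of $m$. We write $|\cdot|$ for the Euclidean norm, a dot for the scalar product, $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The following is assumed throughout.
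\begin{itemize}
\item[(H)] The coefficients are deterministic. $F,f,g,Q$ are continuous, $G,R$ are Lipschitz, and $Q_t,R_t$ are positive definite on $[0,T]$.
\end{itemize}
The classical error covariance and gain are given by
\[
\dot{P}_t=F_tP_t+P_tF_t^\top-P_tG_t^\top R_t^{-1}G_tP_t+Q_t,\quad P_0=0,\qquad K_t=P_tG_t^\top R_t^{-1}.
\]
The matrix $P_t$ is positive definite for $t>0$.

Let $\mu\in[0,\infty)^n$, and let $\Theta$ consist of the progressively measurable processes with $|\theta_{t,i}|\leq\mu_i$ for all $i$. Put
\[
\frac{dP^\theta}{dP}=\exp\Big(\int_0^TQ_t^{-1}\theta_t\cdot dw_t-\frac12\int_0^T\theta_t\cdot Q_t^{-1}\theta_t\,dt\Big).
\]
Under $P^\theta$ the signal has the additional drift $\theta$, while the observation equation is unchanged. The robust estimator $\hat{x}_t$ minimizes $\sup_{\theta\in\Theta}E_{P^\theta}|x_t-\zeta|^2$ over all $\mathcal{Z}_t$-measurable $\zeta$. By Lemma \ref{saddle} it is unique and has all moments, so it is the estimator of \cite{JKS}. Since $T$ is arbitrary, we study $\hat{x}_T$. Our main hypothesis is
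\begin{itemize}
\item[(K)] There is an index $j$ such that $\mu_j>0$ and the $j$th row of $K_T$ is not zero.
\end{itemize}
If all $\mu_i$ are positive, (K) just says that $G_T\neq0$.

Replace $x$ by $x-E_Px$, $dm$ by $R^{-1/2}(dm-(GE_Px+g)dt)$, and $G$ by $R^{-1/2}G$. This preserves (H), (K) and the two classes of algorithms defined below. So from now on
\[
x_0=0,\qquad f=0,\qquad g=0,\qquad R=I.
\]
A \emph{record} is a continuous path $m:[0,T]\to\mathbb{R}^q$ with $m_0=0$. Under every $P^\theta$ the law of the observation is equivalent to the Wiener measure $\mathbb{W}$, and ``almost every record'' refers to $\mathbb{W}$. Fix a version of $Y_t=\int_0^tG_s^\top dm_s$ with continuous paths. For $a>0$ define the tube
\[
\mathcal{B}_a=\{m:\|m\|_\infty\leq a,\ \|Y\|_\infty\leq a\}.
\]
It has positive measure, because a centred Gaussian measure on a separable Banach space charges every ball centred at $0$.

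\begin{definition}
The memory $\mathsf{B}(\varepsilon,a)$ is the least integer $B\geq0$ (or $\infty$) with the following property. For every $s\in(0,T)$ there are a Borel map $\mathsf{e}$ with at most $2^B$ values and a Borel map $\mathsf{d}$ such that
\[
\big|\hat{x}_T-\mathsf{d}\big(\mathsf{e}(m|_{[0,s]}),(m_t-m_s)_{s\leq t\leq T}\big)\big|\leq\varepsilon\quad\text{for almost every }m\in\mathcal{B}_a.
\]
\end{definition}

\begin{definition}\label{deffilter}
A filter of dimension $d$ is an It\^o equation
\[
d\xi_t=\mathsf{a}(t,\xi_t)dt+\mathsf{b}(t,\xi_t)dm_t,\qquad\xi_0\in\mathbb{R}^d,
\]
whose solution almost surely exists on $[0,T]$, together with an output $\gamma(t,\xi_t)$. Here $\mathsf{a},\mathsf{b}$ are Borel, locally bounded, and locally Lipschitz in $\xi$ uniformly in $t$, and each $\gamma(t,\cdot)$ is continuous. The filter is called Lipschitz if $\mathsf{a},\mathsf{b}$ are globally Lipschitz in $\xi$ uniformly in $t$.
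\end{definition}

\begin{remark}
If $\mu=0$, then $d\hat{x}_t=(F_t-K_tG_t)\hat{x}_tdt+P_tdY_t$. Integration by parts shows that $\hat{x}_s$ is bounded on $\mathcal{B}_a$. Moreover $\hat{x}_T$ is the sum of a bounded linear function of $\hat{x}_s$ and a function of the later increments. Rounding $\hat{x}_s$ gives $\mathsf{B}(\varepsilon,a)\leq n\log_2(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.
\end{remark}

\section{Main results}

Let $\Phi(t,s)$ be the transition matrix of $F$. The first half of the next lemma is essentially in \cite{JKS}. The second half is an explicit version, for the present model, of the maximum principle in \cite{ZX}.

\begin{lemma}\label{saddle}
There is $\theta^*\in\Theta$ such that, with $E^*=E_{P^{\theta^*}}$, the variable $\hat{x}_T=E^*[x_T|\mathcal{Z}_T]$ is the unique robust estimator, has all moments, and satisfies
\begin{equation}
E_{P^\theta}|x_T-\hat{x}_T|^2\leq E^*|x_T-\hat{x}_T|^2\quad\text{for all }\theta\in\Theta.\label{sad}
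\end{equation}
Moreover $\theta^*_{s,i}=\mu_i\sgn p_{s,i}$ holds $ds\otimes P$-a.e. on $\{p_{s,i}\neq0\}$, where
\begin{equation}
p_s=E^*\Big[2\Phi(T,s)^\top(x_T-\hat{x}_T)+|x_T-\hat{x}_T|^2\int_s^T\Phi(r,s)^\top G_r^\top dv_r\,\Big|\,\mathcal{F}_s\Big].\label{adjoint}
\end{equation}
\end{lemma}

\begin{proof}
The densities $dP^\theta/dP$ and their inverses are bounded in every $L^p$. The set of densities is convex and weakly compact in $L^2$ (see \cite[Theorem 2.1]{CE} and \cite[Lemma 3.1]{JKS}). The map $L\mapsto\inf_\zeta E_P[L|x_T-\zeta|^2]$, with $\zeta$ bounded and $\mathcal{Z}_T$-measurable, is weakly upper semicontinuous. So it attains its maximum $V^*$ at some $\theta^*$. Define $\hat{x}_T$ as in the statement. Its moments are finite by the inequalities of Jensen and H\"older.

Given $\theta$ and $\eta\in(0,1)$, let $\zeta_\eta$ be the conditional mean of $x_T$ under $(1-\eta)P^{\theta^*}+\eta P^\theta$. Then
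\[
V^*\geq(1-\eta)E^*|x_T-\zeta_\eta|^2+\eta E_{P^\theta}|x_T-\zeta_\eta|^2\geq(1-\eta)V^*+\eta E_{P^\theta}|x_T-\zeta_\eta|^2.
\]
By Bayes' formula $\zeta_\eta\to\hat{x}_T$ a.s. as $\eta\to0$, and Fatou's lemma gives \eqref{sad}. Optimality and uniqueness follow from $E^*|x_T-\zeta|^2=V^*+E^*|\zeta-\hat{x}_T|^2$.

Now put $D_t=\int_0^t\Phi(t,s)(\theta_s-\theta_s^*)ds$ and
\[
L^\eta=\exp\Big(\eta\int_0^TG_tD_t\cdot dv_t-\frac{\eta^2}{2}\int_0^T|G_tD_t|^2dt\Big).
\]
Under $L^\eta P^{\theta^*}$ the pair $(x+\eta D,m)$ solves \eqref{system} with additional drift $\theta^*+\eta(\theta-\theta^*)$. The optional projection of this drift on the filtration of the pair obeys the same bounds. By the theorems of L\'evy and Girsanov, the pair therefore has the law of $(x,m)$ under some $P^{\theta'}$, $\theta'\in\Theta$. Since $\hat{x}_T$ is a function of $m$, \eqref{sad} gives
\[
E^*[L^\eta|x_T+\eta D_T-\hat{x}_T|^2]\leq V^*,
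\]
with equality at $\eta=0$. The process $D$ is bounded, so we may differentiate at $0$. By the stochastic Fubini theorem the result is $E^*\int_0^T(\theta_s-\theta_s^*)\cdot p_s\,ds\leq0$. Take $\theta_{s,i}=\mu_i\sgn p_{s,i}$.
\end{proof}

We shall use the Kallianpur-Striebel formula in its pathwise form (see Clark \cite{Clark}). Write $\theta^*_s=\theta^*_s(x,m)$ as a nonanticipating Borel functional. For a fixed record $m$, let $X$ be a weak solution, on an auxiliary space with probability $\mathbb{P}$ and expectation $\mathbb{E}$, of
\begin{equation}
dX_s=(F_sX_s+\vartheta_s)ds+dW_s,\qquad X_0=0,\qquad\vartheta_s=\theta^*_s(X,m),\label{frozen}
\end{equation}
where $W$ has the law of $w$. By Girsanov's theorem $X$ exists, and its law on $[0,t]$ is determined by $m|_{[0,t]}$. Define
\[
\ell_t(X)=\int_0^t(Y_t-Y_s)\cdot dX_s-\frac12\int_0^t|G_sX_s|^2ds,\qquad\sigma_t(\varphi)=\sigma_t^m(\varphi)=\mathbb{E}[\varphi(X_t)e^{\ell_t(X)}].
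\]
For a measure $\sigma$ on $\mathbb{R}^n$, with integration variable $x$, put
\[
M[\sigma](z)=\frac{\sigma(xe^{z\cdot x})}{\sigma(e^{z\cdot x})},\qquad z\in\mathbb{R}^n.
\]
Under the usual reference measure, $m$ is a Brownian motion independent of $x$, and $P^{\theta^*}$ has density $e^{\ell_T(x)}dP^{\theta^*}/dP$. Integrating out $x$ with $m$ fixed gives
\begin{equation}
\hat{x}_T(m)=M[\sigma_T^m](0)\quad\text{for almost every }m.\label{bayes}
\end{equation}

\begin{lemma}\label{basic}
(i) Let $A\geq1$, let $\|Y\|_\infty,|z|,|z'|\leq A$, and let $r\leq t\leq T$. Then $\sigma_t(e^{z\cdot x})\geq e^{-CA}$, $\sigma_t(|x|^ke^{z\cdot x})\leq e^{C_kA^2}$ for all $k\geq0$, and for $i=0,1$
\begin{equation}
|\nabla^iM[\sigma_t](z)-\nabla^iM[\sigma_r](z')|\leq e^{CA^2}\big(\sqrt{t-r}+|z+Y_t-Y_r-z'|\big).\label{cont}
\end{equation}
The constants depend only on the model.

(ii) If $(P_Tc)_j\neq0$, then $\beta\mapsto M_j[\sigma_T](\beta c)$ is real analytic and not constant.
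\end{lemma}

\begin{proof}
(i) The exponent $z\cdot X_t+\ell_t(X)$ has mean at least $-CA$. It is at most $CA$ plus a centred Gaussian variable of variance at most $CA^2$. So its exponential has mean at least $e^{-CA}$ and $L^p$ norm at most $e^{C_pA^2}$. This gives the first two bounds. The difference between this exponent and $z'\cdot X_r+\ell_r(X)$ is
\[
(z+Y_t-Y_r-z')\cdot X_r+\int_r^t(z+Y_t-Y_s)\cdot dX_s-\frac12\int_r^t|G_sX_s|^2ds.
\]
Its $L^p$ norm is at most $C_pA$ times the bracket in \eqref{cont}, and $\|X_t-X_r\|_p\leq C_p\sqrt{t-r}$. Apply $|e^u-e^{u'}|\leq|u-u'|(e^u+e^{u'})$ and H\"older's inequality to the moments of order $0,1,2$. This gives \eqref{cont}.

(ii) Here constants may depend on $m$. Put $\Psi(z)=\log\sigma_T(e^{z\cdot x})$, a convex analytic function with gradient $M[\sigma_T]$. Let $X^0$ solve \eqref{frozen} with the same $W$ and with $\vartheta=0$. Since $X-X^0$ and its derivative are bounded,
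\[
|z\cdot X_T+\ell_T(X)-z\cdot X_T^0-\ell_T(X^0)|\leq C(1+|z|+\|X^0\|_\infty).
\]
Under the probability with density proportional to $\exp(z\cdot X_T^0+\ell_T(X^0))$, the process $X^0$ is Gaussian. Its mean is affine in $z$. Its covariance is that of the classical smoothing error, which does not depend on $z$ and equals $P_T$ at time $T$. Hence the logarithm of the normalizing constant is $\frac12z\cdot P_Tz$ plus an affine function, and $\exp(\pm C\|X^0\|_\infty)$ has mean $e^{O(1+|z|)}$. It follows that
\[
\Psi(z)=\tfrac12z\cdot P_Tz+O(1+|z|).
\]
By convexity, $\partial_j\Psi(z)$ lies between the backward and forward difference quotients with step $\sqrt{1+|z|}$. So $M_j[\sigma_T](\beta c)=\beta(P_Tc)_j+O(\sqrt\beta)$ as $\beta\to\infty$.
\end{proof}

The next lemma is the only information on $\theta^*$ that we use.

\begin{lemma}\label{sign}
There are $C$ and $t_0<T$ such that, for almost every record with $\|Y\|_\infty\leq1$, the following holds $ds\otimes\mathbb{P}$-a.e. for $s\in[t_0,T]$ and for every $i$:
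\[
\vartheta_{s,i}=\mu_i\sgn\big(X_{s,i}-M_i[\sigma_s](0)\big)\quad\text{if}\quad|X_{s,i}-M_i[\sigma_s](0)|>C\sqrt{T-s}\,(1+|X_s|^2).
\]
\end{lemma}

\begin{proof}
Put $\Delta=T-s$ and $M_s=M[\sigma_s](0)$. Work under $P^{\theta^*}$, conditionally on $\mathcal{F}_s$, on the event where $\sup_{r\leq s}|Y_r|\leq1$ and $|x_s|\leq1/\Delta$. There $|M_s|\leq C$, and
\[
\sup_{s\leq r\leq T}\big(|x_r-x_s|+|Y_r-Y_s|\big)\leq C\Delta(1+|x_s|)+\sqrt\Delta\,U,
\]
where $U$ has uniformly sub-Gaussian conditional tails. So $A=1+\|Y\|_\infty\leq C+\sqrt\Delta\,U$, and for small $\Delta$ the factor $e^{CA^2}$ in \eqref{cont} has a bounded conditional $L^8$ norm. By \eqref{bayes} and \eqref{cont},
\[
|\hat{x}_T-M_s|\leq e^{CA^2}(\sqrt\Delta+|Y_T-Y_s|).
\]
Therefore $(x_T-\hat{x}_T)-(x_s-M_s)$ has conditional $L^4$ norm at most $C\sqrt\Delta(1+|x_s|)$. The stochastic integral in \eqref{adjoint} has conditional $L^2$ norm at most $C\sqrt\Delta$. We obtain
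\[
|p_s-2(x_s-M_s)|\leq C\sqrt\Delta\,(1+|x_s|^2).
\]
Lemma \ref{saddle} now gives the assertion for $(x,m)$. If $|x_s|>1/\Delta$ and $\Delta$ is small, the inequality in the statement cannot hold, so there is nothing to prove. Finally, the law of $(x,m)$ is equivalent to the product of the $P$-law of $x$ and $\mathbb{W}$, and the law of $X$ is equivalent to the first factor. Fubini's theorem transfers the assertion to $X$.
\end{proof}

We now construct the records. Assume (K), and fix a unit vector $\omega\in\mathbb{R}^q$ such that $c=G_T^\top\omega$ satisfies $(P_Tc)_j\neq0$. Fix $a\in(0,1]$, a set $E_*\subset\mathcal{B}_{a/2}$ of positive measure, and a number $a_0>0$ with $3a_0(1+\|G\|_\infty)\leq a/2$. By Lemma \ref{basic}(ii) and countable additivity, there are a nondegenerate closed interval $I\subset(0,a_0)$, a number $c_0>0$ and a set $E_0\subset E_*$ of positive measure such that
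\begin{equation}
\Big|\frac{d}{d\beta}M_j[\sigma_T^m](\beta c)\Big|\geq2c_0\qquad(\beta\in I,\ m\in E_0).\label{slope}
\end{equation}

Fix $\nu\in(0,1/2)$. For small $\rho>0$ put
\begin{equation}
N=\lfloor\rho^{-1+\nu}\rfloor,\quad\delta=\rho^{2+\nu},\quad h=\rho^{6+\nu},\quad\varepsilon=\rho^{9+2\nu},\quad\tau=\frac{\delta-\delta^2}{4N}\geq\frac{\rho^3}{8},\label{scales}
\end{equation}
and $s_1=T-h$, $s_0=s_1-\delta$. We shall write on $[s_0,s_1]$ and read on $[s_1,T]$. Let $E$ be the set of $m\in E_0$ for which
\[
\sup_{s_0\leq s\leq T}|Y_s-Y_{s_0}|\leq C_1\sqrt\delta,\qquad\sup_{s_1\leq s\leq T}|Y_s-Y_{s_1}|\leq C_1\sqrt h.
\]
By Doob's inequality we can choose $C_1$, independent of $\rho$, so that $\mathbb{W}(E)\geq\mathbb{W}(E_0)/2$.

The levels $\lambda_k=\min I+k\rho$, $1\leq k\leq2N+1$, lie in $I$ for small $\rho$. Divide $[s_0,s_1-\delta^2)$ into $N$ consecutive slots of length $4\tau$. For $u\in[-1,1]^N$, define a step function $\bar\alpha_u$ which vanishes outside the slots. In the $l$th slot it equals $\lambda_{2l-1}$ for a time $(2+u_l)\tau$, and then $\lambda_{2l}$ for a time $(2-u_l)\tau$. Put
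\[
\alpha_u(s)=\frac1{\delta^2}\int_{s-\delta^2}^s\bar\alpha_u(r)dr,\qquad\iota(s)=\min\Big\{1,\frac{(s-s_1)^+}{h^2}\Big\},
\]
\[
m^{u,\beta}=m+(\alpha_u+\beta\iota)\,\omega,\qquad\beta\in I\cup\{0\}.
\]
The shift has total variation at most $3a_0$. The record $m^{u,\beta}$ does not depend on $\beta$ before $s_1$, and its increments after $s_1$ do not depend on $u$.

Let $\mathcal{U}$ be the set of rational points of $[-1,1]^N$. By the Cameron-Martin theorem and Fubini's theorem, almost every $m\in E$ has the following property. For every $u\in\mathcal{U}$, for $\beta=0$ and for almost every $\beta\in I$,
\[
Y(m^{u,\beta})=Y(m)+\int_0^\cdot G_s^\top\omega\,d(\alpha_u+\beta\iota)(s),
\]
the record $m^{u,\beta}$ lies in $\mathcal{B}_a$, and \eqref{bayes} and Lemma \ref{sign} hold for it. In the next three lemmas we fix such an $m$ and take $u\in\mathcal{U}$. Write
\[
Y^u=Y(m^{u,0}),\qquad\pi_u=\sigma_{s_1}^{m^{u,0}},\qquad b(\beta)=M_j[\pi_0](\beta c).
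\]
Since $G$ is Lipschitz and $|\alpha_u-\alpha_0|\leq\rho$, integration by parts gives, for $s\in[s_0,s_1]$,
\begin{equation}
Y_s^u-Y_{s_0}^u=\alpha_u(s)c+O(\sqrt\delta),\qquad Y_{s_1}^u-Y_{s_1}^0=O(\delta\rho).\label{shift}
\end{equation}
Compare both $\pi_0$ and $\sigma_T^m$ with $\sigma_{s_0}^m$ by \eqref{cont}, and use \eqref{slope}. For small $\rho$ this gives
\begin{equation}
|b'|\geq c_0,\qquad|b|+|b'|+|b''|\leq C\quad\text{on }I.\label{b}
\end{equation}

Here and below, constants may depend on the model and on $a,a_0,I,c_0,C_1,\nu$, but not on $\rho,m,u,\beta$ or the slot index. A quantity is $O(r^{k-})$ if it is at most $C_\eta r^{k-\eta}$ in absolute value for every $\eta>0$. For random variables, $O(\cdot)$ refers to every $L^p$ norm with $p<\infty$. We repeatedly use Theorem \ref{slab} with H\"older's inequality: the integral of an $O(1)$ variable over the event that a coordinate of the signal lies in a given interval of length $r$ is $O(r^{1-})$. By Markov's inequality, the same is true if the interval has a given centre and a random length $O(r)$.

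Both phases are computed from one identity. For a record in $\mathcal{B}_a$ and times $r<t$, put $y_s=Y_t-Y_s$. Let $\tilde{\mathbb{P}}$ have density $\exp(\int_r^ty_s\cdot dW_s-\frac12\int_r^ty_s\cdot Q_sy_sds)$ with respect to $\mathbb{P}$, and let $\tilde W$ be the Brownian motion given by Girsanov's theorem. Then
\begin{equation}
\sigma_t(\varphi)=\tilde{\mathbb{E}}\big[\Lambda\,\varphi(Z+D)\,e^V\big],\label{identity}
\end{equation}
where
\begin{align*}
\Lambda&=\exp(\ell_r(X)+y_r\cdot X_r),\qquad Z=\Phi(t,r)X_r+\int_r^t\Phi(t,s)d\tilde W_s,\\
D&=\int_r^t\Phi(t,s)(\vartheta_s+Q_sy_s)ds,\\
V&=\int_r^t\Big(y_s\cdot(F_sX_s+\vartheta_s)+\frac12y_s\cdot Q_sy_s-\frac12|G_sX_s|^2\Big)ds.
\end{align*}
The measure $\tilde{\mathbb{P}}$ is equivalent to $\mathbb{P}$ and agrees with it up to time $r$. Under it, $\Lambda$ and $e^V$ are $O(1)$, $|D|\leq C(t-r)$, $V=O(t-r)$, and $\sup_{r\leq s\leq t}|X_s-Z|=O(\sqrt{t-r})$.

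\begin{lemma}[Reading]\label{read}
For almost every $\beta\in I$,
\[
\hat{x}_{T,j}(m^{u,\beta})=H_u(\beta)+h\mu_j\frac{\pi_u\big(e^{\beta c\cdot x}\sgn(x_j-M_j[\pi_u](\beta c))\big)}{\pi_u(e^{\beta c\cdot x})}+O(h^{3/2-}),
\]
where $H_u$ is a smooth function whose tenth derivative is $O(1)$ on $I$.
\end{lemma}

\begin{proof}
Apply \eqref{identity} to $m^{u,\beta}$ with $r=s_1$ and $t=T$. The vector $z=y_{s_1}$ is an affine function of $\beta$ with bounded coefficients, and $z=\beta c+O(\sqrt h)$. For $s\geq s_1+h^2$ we have $y_s=O(\sqrt h)$. Hence
\[
D=\int_{s_1}^T\vartheta_sds+O(h^{3/2}),\qquad e^V=1-\frac12\int_{s_1}^T|G_sX_{s_1}|^2ds+O(h^{3/2}).
\]
Put $\varphi_0(x)=e^{z\cdot x}(1-\frac12\int_{s_1}^T|G_sx|^2ds)$ and $\varphi_1(x)=(\Phi(T,s_1)x)_j\varphi_0(x)$. The stochastic integral in $Z$ has conditional mean zero at time $s_1$, so
\begin{align*}
\sigma_T(1)&=\pi_u(\varphi_0)+O(h^{3/2}),\\
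\sigma_T(x_j)&=\pi_u(\varphi_1)+\tilde{\mathbb{E}}\Big[\Lambda\int_{s_1}^T\vartheta_{s,j}ds\Big]+O(h^{3/2}).
\end{align*}
For $s\geq s_1+h^2$, \eqref{cont} gives $M[\sigma_s](0)=M[\pi_u](\beta c)+O(\sqrt h)$. By Lemma \ref{sign},
\[
\vartheta_{s,j}=\mu_j\sgn\big(X_{s_1,j}-M_j[\pi_u](\beta c)\big)
\]
unless $X_{s_1,j}$ lies within a random distance $O(\sqrt h)$ of $M_j[\pi_u](\beta c)$. The last expectation therefore equals
\[
h\mu_j\pi_u\big(e^{\beta c\cdot x}\sgn(x_j-M_j[\pi_u](\beta c))\big)+O(h^{3/2-}).
\]
Also $\pi_u(\varphi_0)=\pi_u(e^{\beta c\cdot x})+O(\sqrt h)$ is bounded away from zero. Divide, and take $H_u=\pi_u(\varphi_1)/\pi_u(\varphi_0)$. Its derivatives in $\beta$ are bounded by Lemma \ref{basic}(i).
\end{proof}

Next apply \eqref{identity} to $m^{u,0}$ with $r=s_0$ and $t=s_1$. Put $\Lambda_0=\exp(\ell_{s_0}(X)+(Y^0_{s_1}-Y^0_{s_0})\cdot X_{s_0})$. All these records agree up to time $s_0$, so the joint law of $(\Lambda_0,Z)$ under $\tilde{\mathbb{P}}$ does not depend on $u$. Define
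\[
\bar\pi(\varphi)=\tilde{\mathbb{E}}[\Lambda_0\varphi(Z)].
\]
The variable $Z$ is the value at $s_1$ of a signal whose additional drift is switched off after $s_0$. Thus Theorem \ref{slab} applies to it.

For $1\leq l\leq N$ put $\beta_l=\lambda_{2l-1}+\rho/2$ and $I_l=[\beta_l-\rho/4,\beta_l+\rho/4]$. Consider the slabs
\[
S_l=\{x:x_j\in b(I_l)\},\qquad S_l'=\{x:x_j\in b(I_l+\rho)\}.
\]
They have width at most $C\rho$. By \eqref{b}, on both of them $|x_j-b(\lambda_k)|\geq c_0\rho/4$ for every $k$. Let $e_j$ be the $j$th coordinate vector.

\begin{lemma}[Writing]\label{write}
Let $\varphi\in C^2(\mathbb{R}^n)$ have gradient $\nabla\varphi=\chi e_j+\varphi^\sharp$. Suppose that, with $S=S_l\cup S_l'$,
\[
|\varphi|+|\varphi^\sharp|\leq Ce^{C|x|},\quad|\chi|\leq C\rho^{-1}e^{C|x|}1_S,\quad|\nabla^2\varphi|\leq Ce^{C|x|}(1+\rho^{-2}1_S).
\]
Then
\[
\pi_u(\varphi)-\pi_0(\varphi)=\pm2\mu_j\tau\,\bar\pi(\chi1_{S_l})\,u_l+O(\delta\rho^{1-}),
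\]
where $\pm$ is the sign of $b'$.
\end{lemma}

\begin{proof}
Call a term negligible if it is $O(\delta\rho^{1-})$. Note that $\sqrt\delta\leq\rho$. By Theorem \ref{slab}, the expectation of $|\nabla\varphi(Z)|$ times an $O(1)$ variable is $O(\rho^{0-})$.

By \eqref{shift}, replacing $\Lambda$ by $\Lambda_0$ in \eqref{identity} has a negligible effect. Next replace $\varphi(Z+D)e^V$ by
\[
\varphi(Z)+\nabla\varphi(Z)\cdot D+\varphi(Z)V.
\]
The remainder is bounded by an $O(1)$ variable times $\delta^2(1+\rho^{-2}1_{\{\operatorname{dist}(Z,S)\leq C\delta\}})$. Its contribution is $O(\delta^2\rho^{-1-})$, which is negligible.

In the time integrals $D$ and $V$, replace $\Phi$ by the identity, $X_s$ by $Z$, and $y_s$ by $-\alpha_u(s)c$. This changes the integrands by $O(\sqrt\delta)$, so its effect is negligible. Outside a set of times of length at most $(2N+1)\delta^2$, we have $\alpha_u(s)=\bar\alpha_u(s)$ and this value is one of the levels. That exceptional set of times is negligible too.

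It remains to replace $\vartheta_s$. For a level $\lambda$ define
\[
\theta_i^\lambda(x)=\mu_i\sgn\big(x_i-M_i[\pi_0](\lambda c)\big).
\]
If $\alpha_u(s)=\lambda$, then \eqref{cont} and \eqref{shift} give
\[
M[\sigma_s](0)=M[\sigma_{s_0}](\lambda c)+O(\sqrt\delta)=M[\pi_0](\lambda c)+O(\sqrt\delta).
\]
By Lemma \ref{sign}, there is a variable $U=O(1)$ such that $\vartheta_{s,i}=\theta_i^\lambda(Z)$ unless
\[
|Z_i-M_i[\pi_0](\lambda c)|\leq\sqrt\delta\,U.
\]
This event has probability $O(\delta^{1/2-})$, which suffices for the terms containing $\varphi$ or $\varphi^\sharp$. In the term $\chi(Z)\vartheta_{s,j}$ we have $i=j$ and $Z\in S$. There the event forces $U\geq c_0\rho^{-\nu/2}/4$, whose probability is smaller than every power of $\rho$. We conclude that
\begin{equation}
\pi_u(\varphi)=\bar\pi(\varphi)+\int_{s_0}^{s_1-\delta^2}\Big[\bar\pi\big(\chi\theta_j^{\bar\alpha_u(s)}\big)+\Gamma(s,\bar\alpha_u(s))\Big]ds+O(\delta\rho^{1-}),\label{expansion}
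\end{equation}
where
\[
\Gamma(s,\lambda)=\bar\pi\Big(\theta^\lambda\cdot\varphi^\sharp-\lambda Q_sc\cdot\nabla\varphi+\varphi\,\big[-\lambda c\cdot(F_sx+\theta^\lambda)+\tfrac12\lambda^2c\cdot Q_sc-\tfrac12|G_sx|^2\big]\Big).
\]

Subtract the case $u=0$ from \eqref{expansion}. At each time the levels $\lambda=\bar\alpha_u(s)$ and $\lambda'=\bar\alpha_0(s)$ differ by at most $\rho$. So $\theta^\lambda$ and $\theta^{\lambda'}$ differ only on $n$ slabs of width $C\rho$, and $\Gamma(s,\lambda)-\Gamma(s,\lambda')=O(\rho^{1-})$. The contribution of $\Gamma$ is therefore negligible.

Finally, $b$ is strictly monotone on $I$. For $x\in S_l$, the value $\theta_j^\lambda(x)$ is $\pm\mu_j$ at the levels $\lambda\leq\lambda_{2l-1}$ and $\mp\mu_j$ at the others. The first group of levels is held for a total time $4\tau(l-1)+(2+u_l)\tau$. For $x\in S_l'$, the sign changes after the level $\lambda_{2l}$. The levels up to this one are held for a time $4\tau l$, whatever $u$ is. Hence, on $S$,
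\[
\int_{s_0}^{s_1-\delta^2}\big(\theta_j^{\bar\alpha_u(s)}-\theta_j^{\bar\alpha_0(s)}\big)ds=\pm2\mu_j\tau u_l1_{S_l}.
\]
Multiply by $\chi$ and integrate with respect to $\bar\pi$.
\end{proof}

Combining the two phases, we find that different pasts can be told apart by a common future.

\begin{lemma}\label{separate}
If $\rho$ is small enough, then for all $u,u'\in\mathcal{U}$ with $\max_l|u_l-u_l'|\geq1$,
\[
\operatorname*{ess\,sup}_{\beta\in I}|\hat{x}_T(m^{u,\beta})-\hat{x}_T(m^{u',\beta})|>3\varepsilon.
\]
\end{lemma}

\begin{proof}
Put $k(\beta)=\pi_0(e^{\beta c\cdot x})$. Apply Lemma \ref{write}, with $\chi=0$, to $e^{\beta c\cdot x}$ and $x_je^{\beta c\cdot x}$. It gives
\[
\pi_u(e^{\beta c\cdot x})=k(\beta)+O(\delta\rho^{1-}),\qquad M_j[\pi_u](\beta c)=b(\beta)+O(\delta\rho^{1-}).
\]
Now $\delta\rho=\rho^{3+\nu}$ and $\sqrt h=\rho^{3+\nu/2}$. So Lemma \ref{read} and Theorem \ref{slab} yield, for almost every $\beta\in I$,
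\begin{equation}
\hat{x}_{T,j}(m^{u,\beta})=H_u(\beta)+\frac{h\mu_j}{k(\beta)}\pi_u\big(e^{\beta c\cdot x}\sgn(x_j-b(\beta))\big)+O(h\rho^{3+\nu/3}).\label{response}
\end{equation}

Fix a smooth function $\psi$ supported in $[-\frac14,\frac14]\cup[\frac34,\frac54]$, with $\psi\geq0$ on the first interval, $\psi\geq1$ on $[-\frac18,\frac18]$, and $\int t^i\psi(t)dt=0$ for $0\leq i\leq9$. The moment conditions can be met by the choice of $\psi$ on the second interval, because the monomials are linearly independent there. Put $\psi_l(\beta)=\rho^{-1}\psi((\beta-\beta_l)/\rho)$. By Taylor's formula $\int\psi_lH_u\,d\beta=O(\rho^{10})$, and $\rho^{10}\leq h\rho^{3+\nu}$. Integrating \eqref{response}, we get
\[
\int\psi_l(\beta)\hat{x}_{T,j}(m^{u,\beta})d\beta=h\mu_j\pi_u(\varphi)+O(h\rho^{3+\nu/3}),
\]
where
\[
\varphi(x)=\int\frac{\psi_l(\beta)}{k(\beta)}e^{\beta c\cdot x}\sgn(x_j-b(\beta))d\beta.
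\]
This function is smooth and does not depend on $u$. Differentiating the exponential gives a term $\varphi^\sharp$. Differentiating the sign gives $\chi e_j$, where $\chi$ vanishes outside $S_l\cup S_l'$ and on these slabs
\[
\chi(x)=\frac{2\psi_l(\beta)e^{\beta c\cdot x}}{k(\beta)|b'(\beta)|}\quad\text{at }\beta=b^{-1}(x_j).
\]
By \eqref{b} and Lemma \ref{basic}(i), the hypotheses of Lemma \ref{write} hold. Therefore
\begin{equation}
\begin{split}
&\int\psi_l(\beta)\big[\hat{x}_{T,j}(m^{u,\beta})-\hat{x}_{T,j}(m^{u',\beta})\big]d\beta\\
&\qquad=\pm2\mu_j^2h\tau\,\bar\pi(\chi1_{S_l})(u_l-u_l')+O(h\rho^{3+\nu/3}).
\end{split}\label{decode}
\end{equation}

We need a lower bound for $\bar\pi(\chi1_{S_l})$. Let $\mathcal{A}$ be the event that $Z_j\in b([\beta_l-\rho/8,\beta_l+\rho/8])$ and that $|Z|$ and $\sup_{s\leq s_0}|X_s|$ are at most the constant $C'$ of Theorem \ref{slab}. That theorem gives $\tilde{\mathbb{P}}(\mathcal{A})\geq c_\eta\rho^{1+\eta}$ for every $\eta>0$. On $\mathcal{A}$ the quadratic term of $\ell_{s_0}$ is bounded, so $\Lambda_0^{-1}1_{\mathcal{A}}=O(1)$. By H\"older's inequality, $\tilde{\mathbb{E}}[\Lambda_01_{\mathcal{A}}]\geq c_\eta\tilde{\mathbb{P}}(\mathcal{A})^{1+\eta}$. Moreover $\chi\geq0$ on $S_l$, and $\chi(Z)\geq1/(C\rho)$ on $\mathcal{A}$. Taking $\eta$ small, we obtain $\bar\pi(\chi1_{S_l})\geq\rho^{\nu/4}$ for small $\rho$.

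Choose $l$ with $|u_l-u_l'|\geq1$. Since $\tau\geq\rho^3/8$, the right side of \eqref{decode} is at least $\mu_j^2h\rho^{3+\nu/4}/8$ in absolute value for small $\rho$. The lemma follows, because $\int|\psi_l|$ is a fixed constant and $\varepsilon=h\rho^{3+\nu}$.
\end{proof}

\begin{theorem}\label{bits}
Assume (H) and (K). For every $a>0$ and every $\kappa\in(0,1/9)$ there is $\varepsilon_0>0$ such that
\[
\mathsf{B}(\varepsilon,a)\geq\varepsilon^{-\kappa}\qquad\text{for }0<\varepsilon\leq\varepsilon_0.
\]
\end{theorem}

\begin{proof}
We may assume $a\leq1$. Take $E_*=\mathcal{B}_{a/2}$, choose $\nu$ with $(1-\nu)/(9+2\nu)>\kappa$, and define $\rho$ by $\varepsilon=\rho^{9+2\nu}$. Then $N\geq\varepsilon^{-\kappa}$ for small $\varepsilon$.

Let $\mathsf{e},\mathsf{d}$ have accuracy $\varepsilon$ at the time $s=s_1$. By the Cameron-Martin theorem and Fubini's theorem, we can choose $m\in E$ for which Lemma \ref{separate} holds, and for which this accuracy holds at $m^{u,\beta}$ for every $u\in\{-1,1\}^N$ and almost every $\beta\in I$. Suppose that two different vertices $u,u'$ give the same value of $\mathsf{e}$. The increments after $s_1$ do not depend on $u$, so $\mathsf{d}$ returns the same value for $m^{u,\beta}$ and $m^{u',\beta}$. Hence $|\hat{x}_T(m^{u,\beta})-\hat{x}_T(m^{u',\beta})|\leq2\varepsilon$ for almost every $\beta$, contrary to Lemma \ref{separate}. So $\mathsf{e}$ takes at least $2^N$ values.
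\end{proof}

A real number can hold any number of bits, so the corresponding bound for filters needs a separate argument.

\begin{theorem}\label{states}
Assume (H) and (K).

(i) For every $a>0$ and $\kappa\in(0,1/9)$ there is $\varepsilon_0>0$, independent of the filter, with the following property. If $0<\varepsilon\leq\varepsilon_0$ and a Lipschitz filter of dimension $d$ satisfies $|\hat{x}_T-\gamma(T,\xi_T)|\leq\varepsilon$ almost everywhere on $\mathcal{B}_a$, then $d\geq\varepsilon^{-\kappa}$.

(ii) No filter in the sense of Definition \ref{deffilter} satisfies $\hat{x}_T=\gamma(T,\xi_T)$ almost surely.
\end{theorem}

\begin{proof}
(i) Choose the parameters as in Theorem \ref{bits}, and work under $\mathbb{W}$. Give $[-1,1]^N\times I$ the maximum metric. From the definition of the shifts, $(u,\beta)\mapsto\alpha_u+\beta\iota$ is Lipschitz for the total variation norm, with constant at most $2/\delta$. The usual moment estimates for Lipschitz equations and Theorem \ref{kolm} give two continuous random maps. The first, $u\mapsto\xi^u$, is a version of $\xi_{s_1}(m^{u,0})$. The second, $(\beta,\xi)\mapsto\Xi(\beta,\xi)$, is the value at $T$ of the solution which starts from $\xi$ at $s_1$ and is driven by $m+\beta\iota\omega$. For each $(u,\beta)$ we have $\xi_T(m^{u,\beta})=\Xi(\beta,\xi^u)$ almost surely. So for almost every $m\in E$, every $u\in\mathcal{U}$ and almost every $\beta\in I$,
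\begin{equation}
|\hat{x}_T(m^{u,\beta})-\gamma(T,\Xi(\beta,\xi^u))|\leq\varepsilon.\label{accuracy}
\end{equation}
Fix such an $m$ for which Lemma \ref{separate} also holds.

Suppose that $d<N$. By Theorem \ref{BU}, there is a point $\bar u$ on the boundary of $[-1,1]^N$ with $\xi^{\bar u}=\xi^{-\bar u}$. If $u\in\mathcal{U}$ is close enough to $\bar u$, then $\max_l|2u_l|\geq1$ and, by uniform continuity,
\[
\sup_{\beta\in I}|\gamma(T,\Xi(\beta,\xi^u))-\gamma(T,\Xi(\beta,\xi^{-u}))|\leq\varepsilon.
\]
Together with \eqref{accuracy}, this contradicts Lemma \ref{separate} for $u$ and $-u$. Hence $d\geq N$.

(ii) Suppose that an exact filter exists. Take $a=1$, and choose $r$ so that $E_*=\mathcal{B}_{1/2}\cap\{\|\xi\|_\infty\leq r\}$ has positive measure. Replace $\mathsf{a},\mathsf{b}$ by bounded, globally Lipschitz coefficients which agree with them on $\{|\xi|\leq r+1\}$. Choose $a_0$ so small that also $3a_0\sup|\mathsf{b}|\leq1/3$, and carry out the construction with $\nu=1/4$. Let $\xi^{u,\beta}$ be the solution of the modified equation driven by $m^{u,\beta}$, and put
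\[
J_t^{u,\beta}=\int_{s_0}^t\mathsf{b}(s,\xi_s^{u,\beta})dm_s,\qquad s_0\leq t\leq T.
\]
We take versions continuous in $(u,\beta)$, and claim that $\sup_{u,\beta}\|J^{u,\beta}\|_\infty\to0$ in probability as $\rho\to0$. Constants may now depend on the filter.

Let $\xi,J$ and $\xi',J'$ correspond to two parameter values at distance $\Delta$. Gronwall's inequality gives
\[
\|\xi-\xi'\|_\infty\leq C(\Delta/\delta+\|J-J'\|_\infty).
\]
Take $p=\delta^{-3/4}$, so that $\sqrt{p\delta}=\delta^{1/8}$. By Theorem \ref{kolm}(i),
\[
\big\|\,\|J\|_\infty\big\|_p\leq C\delta^{1/8},\qquad\big\|\,\|J-J'\|_\infty\big\|_p\leq C\delta^{1/8}\big\|\,\|\xi-\xi'\|_\infty\big\|_p.
\]
For small $\delta$ it follows that $\big\|\,\|J-J'\|_\infty\big\|_p\leq C\min\{\delta^{1/8},\Delta/\delta\}$. The parameter set has a $2^{-k}$-net with at most $(C2^k)^{N+1}$ points. Chaining along these nets gives
\[
\Big\|\sup_{u,\beta}\|J^{u,\beta}\|_\infty\Big\|_p\leq C\sum_{k\geq0}(C2^k)^{(N+1)/p}\min\{\delta^{1/8},2^{-k}/\delta\}\leq C\delta^{1/8}\log\frac1\delta,
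\]
since $(N+1)/p\leq2\delta^{1/4}$. This proves the claim.

Recall that $\mathbb{W}(E)\geq\mathbb{W}(E_0)/2$. So for all small $\rho$, on a subset of $E$ of positive measure,
\[
\sup_{u,\beta}\|\xi^{u,\beta}\|_\infty\leq r+C\delta+\tfrac13+\tfrac13<r+1.
\]
On this subset the modified solution coincides almost surely with the original one, for each $(u,\beta)$. Thus \eqref{accuracy} holds there for the modified filter, and the argument of (i) gives $d\geq N$. This is impossible, since $N\to\infty$ as $\rho\to0$.
\end{proof}

\begin{corollary}\label{dichotomy}
Assume (H), and let $\mu_i>0$ for all $i$. There is a filter in the sense of Definition \ref{deffilter} with $\hat{x}_t=\gamma(t,\xi_t)$ almost surely for each $t\in[0,T]$ if and only if $G\equiv0$ on $[0,T]$.
\end{corollary}

\begin{proof}
If $G\not\equiv0$, then $G_t\neq0$ for some $t>0$. As $P_t$ is invertible, (K) holds with horizon $t$, and Theorem \ref{states}(ii) applies. If $G\equiv0$, the reflection $w\mapsto-w$ changes the sign of $x$ and preserves $m$ and the family $\{P^\theta\}$. By uniqueness, $\hat{x}_t=0$ in our normalization.
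\end{proof}

\section{Appendix}

This section states three auxiliary results used above. We include the short proof of the first.

\begin{theorem}\label{slab}
Let $dX_s=(F_sX_s+\vartheta_s)ds+dW_s$, $X_0=0$, where $W$ is a Brownian motion with covariance rate $Q$, and $\vartheta$ is progressively measurable with $|\vartheta|\leq C_0$. Let $t\in[T/2,T]$, and let $\mathcal{J}$ be an interval of length $r\leq1$. For every $i$ and every $\eta\in(0,1)$,
\[
\mathbb{P}(X_{t,i}\in\mathcal{J})\leq C_\eta r^{1-\eta}.
\]
If $\mathcal{J}\subset[-C_0,C_0]$, then also
\[
\mathbb{P}(X_{t,i}\in\mathcal{J},\ \|X\|_\infty\leq C')\geq c_\eta r^{1+\eta}.
\]
Here $C'$ depends only on $F,Q,T,C_0$, and $C_\eta,c_\eta>0$ depend also on $\eta$.
\end{theorem}

\begin{proof}
Let first $\vartheta=0$. Then $X_{t,i}$ is a centred Gaussian variable whose variance is bounded above and below. The path $X$ is the sum of a bounded deterministic path times $X_{t,i}$ and an independent Gaussian path whose supremum has bounded mean. Both inequalities follow, with $\eta=0$. In general, the Girsanov density which removes $\vartheta$, and its inverse, are bounded in every $L^p$. Apply H\"older's inequality.
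\end{proof}

\begin{theorem}\label{kolm}
(i) (See Barlow and Yor \cite{BY}.) There is a universal constant $C$ such that every real continuous local martingale $J$ with $J_0=0$ satisfies $\|\sup_{t\leq T}|J_t|\|_p\leq C\sqrt p\,\|\langle J\rangle_T^{1/2}\|_p$ for $p\geq2$.

(ii) (Kolmogorov; see Kunita \cite[Section 1.4]{Kunita}.) Let $(\zeta_u)$ be a random field indexed by a box in $\mathbb{R}^k$, with values in a separable Banach space. If $\|\zeta_u-\zeta_{u'}\|_p\leq C|u-u'|$ for some $p>k$, then it has a continuous version.
\end{theorem}

\begin{theorem}[Borsuk-Ulam; see \cite{Matousek}]\label{BU}
If $d<N$, then every continuous map from the boundary of $[-1,1]^N$ to $\mathbb{R}^d$ takes the same value at some pair of points $u$ and $-u$.
\end{theorem}

\end{document}
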